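\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\mathrm{d_H}}

\title{Trim, Bin, Release: A short proof of sub-Gaussian deviations\\
for private location estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Avella-Medina and Brunel states that the median of a distribution
on the line can be estimated under differential privacy, with no bound on the
data or on the median, with the sub-Gaussian error of the empirical median plus
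$O(1/(\varepsilon^2n))$. We give a short proof that uses only Hoeffding's
inequality and the pigeonhole principle. The estimator is a single private
histogram of the central observations. It meets the original sample size,
privacy level, confidence level, leading constant and running time, needs no
density, and has remainder $O(1/(\varepsilon n))$. The same argument gives the
companion bounds for the mean. Some change of estimator is necessary, because
the original one is not private as stated.

\medskip\noindent
\textbf{Keywords:} differential privacy, median, median of means,
sub-Gaussian deviations, private histograms.
\end{abstract}

\section{Introduction}

An estimator is differentially private \cite{DMNS} if its law changes little
when one record of the sample is replaced. On the real line this is a severe
constraint: without assumptions on the data, no private algorithm can reliably
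return even a point between the smallest and the largest observation
\cite{BNSV}. Positive results therefore assume something about the
distribution, such as normality \cite{KV}, moment conditions \cite{KSU,ASSU},
or a positive density near the median \cite{DL,AB,TVZ}.

This paper concerns the non-asymptotic guarantee of Avella-Medina and Brunel
\cite{AB} under the last of these assumptions. Our aim is to prove it, with its
constants, by as elementary an argument as we can.

\subsection{Motivation}

Let $X_1,\dots,X_n$ be i.i.d., with median $m$ and a density that is at least
$L$ on $[m-r,m+r]$. Write
\[
a=\log(2/\tau),\qquad b=\log(1.25/\delta),\qquad
C=1+\frac{2b+2\sqrt{ab}}{\varepsilon}.
\]
The main result on the median, \cite[Theorem 8]{AB}, asserts that if
\begin{equation}\label{eq:ABn}
n\ge\max\left(\frac{2\lceil C\rceil}{rL},\frac{2\log(8/\tau)}{(rL)^2}\right),
\end{equation}
then a $(2\varepsilon,2e^\varepsilon\delta+\delta^2)$-differentially private
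estimator $\tilde m$, computable in time $O(n\log n)$, satisfies
\begin{equation}\label{eq:AB}
|\tilde m-m|\le\sqrt{\frac{\log(2/\tau)}{2nL^2}}
+O\left(\frac1{\varepsilon^2n}\right)
\end{equation}
with probability at least $1-2\tau$. The implied constant depends on $L$,
$\tau$ and $\delta$.

The estimator of \cite{AB} follows the propose-test-release (PTR) scheme of
\cite{DL}. It tests privately whether the empirical median is stable and, if
so, releases it with Gaussian noise. To show that the test passes, one must
bound a gap between order statistics at scale $1/n$. This takes a localization
step, the quantile transform, the law of uniform spacings and Bernstein's
inequality. Further arguments treat the two noise variables, the error of the
empirical median and the computation of the test. The privacy proof also has a
gap, and the estimator as defined is not private (Example~\ref{ex:gap}). We
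therefore read the theorem as the existence of an estimator with all the
properties listed above.

Later work obtains related bounds by other means. Asi and Duchi \cite{AD}
analyze the inverse sensitivity mechanism for bounded data. Tzamos,
Vlatakis-Gkaragkounis and Zadik \cite{TVZ} find the optimal rate under pure
privacy, up to constants, for a median in a known interval. They control the
spacings at many scales and then apply an extension lemma. Ramsay and Spicker
\cite{RS} treat multivariate medians by combining PTR, the exponential
mechanism and a concentration bound for spacings. A range assumption can also
be removed in two stages, as in \cite{KV,KSU}: a private histogram locates the
data roughly, and a second private estimator refines the answer. We show that
the histogram alone is enough, provided that it is applied to the central
observations.

\subsection{Our contributions}

\begin{itemize}
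\item We prove \eqref{eq:AB} under weaker hypotheses and with remainder
$O(1/(\varepsilon n))$ (Theorem~\ref{thm:median}). The whole proof, privacy
included, is in Sections~\ref{pf:coin}--\ref{pf:median}, and it quotes only
Hoeffding's inequality. Privacy comes down to two coin flips, and the
pigeonhole principle replaces all estimates on spacings.

\item Applied to block means, the same argument recovers the error bounds for
the mean in \cite[Theorems 10 and 11]{AB} for $\varepsilon\le1$, without
assuming a density (Theorem~\ref{thm:mean}).

\item We give a counterexample to the privacy of the mechanism of \cite{AB},
and a replacement that works for an arbitrary estimator
(Proposition~\ref{prop:general}). Neither is used in the proofs above.
\end{itemize}

\section{Preliminaries}

\subsection{Definitions}

Throughout, $\varepsilon>0$ and $\delta,\tau\in(0,1/2)$. For larger $\delta$ or
$\tau$, the privacy or the probability claim above is empty. The order
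statistics of $x\in\R^n$ are $x_{(1)}\le\dots\le x_{(n)}$. The Hamming distance
is $\dist$, and $x,x'$ are \emph{neighbors} if $\dist(x,x')\le1$. An algorithm
may decline to answer by returning $\perp$; each of our error bounds includes
the assertion that it does answer. In running times, arithmetic operations,
rounding and coin flips have unit cost.

\begin{definition}
A randomized map $\tilde\theta:\R^n\to\R\cup\{\perp\}$ is
\emph{$(\varepsilon,\delta)$-differentially private} if
\[
\PP[\tilde\theta(x)\in B]\le e^\varepsilon\,\PP[\tilde\theta(x')\in B]+\delta
\]
for all neighbors $x,x'$ and all measurable sets $B$.
\end{definition}

We use Hoeffding's inequality \cite{Hoe} in the following form. If $S$ is a sum
of $n$ independent $\{0,1\}$-valued variables and $v>0$, then
$\PP[S\ge\E S+nv]\le e^{-2nv^2}$.

\subsection{Marking bins privately}

A private histogram can have infinitely many bins as long as empty bins are
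never reported \cite{KKMN,BNS}. We do not need the noisy counts, only the list
of reported bins. As in the partition selection method of \cite{DVGM}, we
therefore flip one coin per bin, with a bias that depends on the count and
equals one for large counts. The best bias is found in \cite{DVGM}; a logistic
curve is enough here. Set
\[
T=\frac2\varepsilon\log\frac1\delta,\qquad
p(c)=\begin{cases}
0&\text{if }c=0,\\[2pt]
\dfrac{\delta e^{\varepsilon c}}{1+\delta e^{\varepsilon c}}
 &\text{if }0<c<T,\\[8pt]
1&\text{if }c\ge T.
\end{cases}
\]
Note that $T\le C$.

\begin{lemma}\label{lem:coin}
For every integer $c\ge0$, at least one of the following holds:
\begin{enumerate}
\item[(A)] $|p(c+1)-p(c)|\le e^\varepsilon\delta$;
\item[(B)] $p(c)$ and $p(c+1)$ are within a factor $e^\varepsilon$ of each
other, and so are $1-p(c)$ and $1-p(c+1)$.
\end{enumerate}
Alternative (A) holds when $c=0$.
\end{lemma}

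\section{Trim, bin, release}

The mechanism has two parameters, a radius $\Delta>0$ and an integer $M\ge1$.
Put
\[
k=\frac{(M+1)T}{2},\qquad d=\left\lfloor\frac n2-k\right\rfloor,\qquad
h=\frac{2\Delta}{M},
\]
and suppose that $k\le n/2$. On input $x\in\R^n$, the output $\tilde\theta(x)$
is computed as follows.
\begin{enumerate}
\item \emph{Trim.} Keep only $x_{(d+1)},\dots,x_{(n-d)}$.
\item \emph{Bin.} For $j\in\Z$, let $c_j$ be the number of kept points in
$[jh,(j+1)h)$. Mark this bin with probability $p(c_j)$, independently of the
others.
\item \emph{Release.} Return the midpoint of the leftmost marked bin, or
$\perp$ if no bin is marked.
\end{enumerate}
Trimming is by rank, so no knowledge of the location of the data is used.

These steps are known. Keeping the central observations is the usual reduction
from medians to the interior point problem of \cite{BNSV}. The closest
algorithm is that of Aliakbarpour, Silver, Steinke and Ullman \cite{ASSU}, who
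also run private histograms on the central observations. They seek an
approximate median under a moment condition with unknown scale, so they first
estimate the scale and then show that two bins are likely to be heavy. What we
add is the tuning below, under which one heavy bin, found by counting, gives
the leading constant in \eqref{eq:AB}. For fixed $\tau$ and large $n$, we keep
of order $\sqrt n$ points, in a window of width of order $1/\sqrt n$. We can
cut this window into order $\sqrt n/T$ bins and still be sure that one of them
holds $T$ points. Rounding to such bins costs only order $T/n$.

\begin{theorem}[Privacy]\label{thm:privacy}
The map $\tilde\theta$ is $(2\varepsilon,2e^\varepsilon\delta)$-differentially
private and can be computed in time $O(n\log n)$.
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $\gamma>0$, and set
\[
v=\sqrt{\frac{\log(1/\tau)}{2n}},\qquad
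M=\left\lceil\frac{2\gamma vn}{T}\right\rceil .
\]
Let $\theta\in\R$, and let $X=(X_1,\dots,X_n)$ have independent coordinates
such that, for every $i$,
\begin{equation}\label{eq:tails}
\max\bigl(\PP[X_i<\theta-\Delta],\,\PP[X_i>\theta+\Delta]\bigr)
\le\frac12-(1+\gamma)v-\frac Tn .
\end{equation}
Then $k\le n/2$ and, with probability at least $1-2\tau$,
\[
|\tilde\theta(X)-\theta|\le\Delta+\Delta/M .
\]
\end{theorem}

Condition \eqref{eq:tails} involves the distribution function at two points
only. This is why no density will be needed.

\section{Application to location parameters}

In this section $X_1,\dots,X_n$ are i.i.d. As in \cite{AB}, the estimators may
depend on $\tau$ and on the scale parameters ($L$ for the median, $\sigma$ and
$\rho$ for the mean).

\subsection{Median estimation}

\begin{assumption}\label{ass}
There are $m\in\R$ and $r,L>0$ such that $\PP[X_1<m-t]$ and $\PP[X_1>m+t]$ are
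both at most $1/2-Lt$ for all $t\in(0,r]$.
\end{assumption}

This holds whenever $X_1$ has median $m$ and a density that is at least $L$ on
$[m-r,m+r]$.

\begin{theorem}[Main theorem]\label{thm:median}
Let Assumption~\ref{ass} hold, and let
\[
n\ge\max\left(\frac{2T}{rL},\frac{2\log(2/\tau)}{(rL)^2}\right).
\]
There is a $(2\varepsilon,2e^\varepsilon\delta)$-differentially private
estimator $\tilde m$, depending only on $n,\varepsilon,\delta,\tau,L$ and
computable in time $O(n\log n)$, such that with probability at least $1-2\tau$,
\begin{equation}\label{eq:main}
|\tilde m-m|\le\sqrt{\frac{\log(1.9/\tau)}{2nL^2}}
+\frac{4\log(4/\tau)\log(1/\delta)}{\varepsilon Ln}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 8]{AB}. The condition on $n$ follows from
\eqref{eq:ABn} because $T\le C$. For $\varepsilon\le1$, \eqref{eq:main} gives
\eqref{eq:AB} at once. To cover every $\varepsilon>0$, write our remainder as
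$R/(\varepsilon n)$ and the difference of the two leading terms as
$\kappa/\sqrt n$, where $R,\kappa>0$ depend only on $L,\tau,\delta$. Then
$R/(\varepsilon n)\le\kappa/\sqrt n+R^2/(4\kappa\varepsilon^2n)$.

The logarithmic factors hidden in \eqref{eq:AB} can be compared too. The
remainder supplied by \cite[Theorems 6 and 7]{AB} is at least
$16ab/(\varepsilon^2Ln)$, and ours is at most $6ab/(\varepsilon Ln)$. The order
$1/(\varepsilon n)$ was asked for in \cite{AB}, and was obtained in \cite{TVZ}
for a median in a known interval.

\subsection{Mean estimation}

Let $X_1$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and write
$\rho^3=\E|X_1-\mu|^3$. For an integer $1\le K\le n$, form $K$ disjoint blocks
of $N=\lfloor n/K\rfloor$ observations. Let $\tilde\mu$ be the output of the
mechanism on the $K$ block means. Taking a private median of block statistics
is a known device \cite{FS,AB}, and the use of normal approximation for the
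median of means follows Minsker \cite{Min}.

\begin{theorem}\label{thm:mean}
The estimator $\tilde\mu$ is
$(2\varepsilon,2e^\varepsilon\delta)$-differentially private and can be
computed in time $O(n+K\log K)$. Let $K\ge32\log(4/\tau)$. In each case below,
$\Delta$ and $M$ can be chosen, without knowledge of $\mu$, so that the bound
holds with probability at least $1-2\tau$.
\begin{enumerate}
\item If $K\ge4T$, then $|\tilde\mu-\mu|\le4\sigma\sqrt{2/N}$.
\item If $K\ge8T$, $n\ge10(\rho/\sigma)^6K$ and $n/K$ is an integer, then
\[
|\tilde\mu-\mu|\le3\sigma\sqrt{\frac{\log(1/\tau)}{2n}}
+\frac{4\rho^3K}{\sigma^2n}+\frac{20\sigma T}{\sqrt{Kn}} .
\]
\end{enumerate}
\end{theorem}

We compare with \cite{AB} for $\varepsilon\le1$. This covers the range in which
the Gaussian calibration used there is established \cite[Theorem A.1]{DR}. In
\cite[Theorem 10]{AB} one has $K\ge4C$ and $N\ge33$, and the bound contains the
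term $4\sigma\sqrt{2Kab/n}/\varepsilon$. That term alone exceeds our first
bound, since $n/(KN)\le34/33<ab$. In \cite[Theorem 11]{AB} the hypotheses are
those of our second case, with $C$ in place of $T$ and with a density. The
bound there is at least
\[
3\sigma\sqrt{\frac{\log(4/\tau)}{2n}}
+\frac{74}{\varepsilon}\left(\frac{\rho^3K}{\sigma^2n}
+\frac{2\sigma C}{\sqrt{Kn}}\right),
\]
which exceeds ours term by term. The operation count in \cite{AB} is also
$O(n+K\log K)$, reported there as $O(n)$.

\subsection{General estimators}

For a function $\hat\theta:\R^n\to\R$ and $\eta>0$, the mechanism of \cite{AB}
is built on
\[
\hat A_\eta(x)=\min\{\dist(x,y):|\hat\theta(y)-\hat\theta(x)|>\eta\}.
\]
Its Gaussian version answers exactly when
$\hat A_\eta(x)+\sqrt{2b}\,Z/\varepsilon>1+2b/\varepsilon$, with $Z$ standard
normal. The privacy proof takes $\hat A_\eta$ to change by at most one between
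neighbors. This can fail, because the reference value $\hat\theta(x)$ moves
with $x$.

\begin{example}\label{ex:gap}
Let $n\ge4$, $\ell=\lfloor n/2\rfloor$ and $\hat\theta(x)=x_{(\ell)}$. Let $x$
have $\ell-1$ coordinates equal to $-\eta$, one equal to $0$, and $n-\ell$
equal to $\eta$. Moving the median out of $[-\eta,\eta]$ takes $\ell$ changes,
so $\hat A_\eta(x)=\ell$. Let $x'$ be obtained by replacing the $0$ with
$\eta$. Its median is $\eta$, and one change moves it to $-\eta$, so
$\hat A_\eta(x')=1$. On $x'$ the mechanism answers with probability
$\PP[Z>\sqrt{2b}]\le e^{-b}<\delta$. On the neighbor $x$ it answers with
probability tending to one as $n\to\infty$, whatever $\eta$ is. Hence, if
$(e^{2\varepsilon}+2e^\varepsilon+\delta)\delta<1$, it is not
$(2\varepsilon,2e^\varepsilon\delta+\delta^2)$-differentially private for
large $n$.
\end{example}

The difficulty disappears if one measures the distance to leaving a fixed
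interval, as Dwork and Lei \cite{DL} do with two shifted grids. Combining their
idea with our coins gives the following.

\begin{proposition}\label{prop:general}
For every $\hat\theta$ and $\eta>0$, there is a
$(2\varepsilon,4e^\varepsilon\delta)$-differentially private map that, on every
$x$ with $\hat A_\eta(x)\ge T$, surely returns a number within $2\eta$ of
$\hat\theta(x)$.
\end{proposition}

Used with $\delta/2$ in place of $\delta$, this map has the privacy level
claimed in \cite[Theorem 4]{AB}. It answers whenever $\hat A_\eta(x)\ge C$,
since $(2/\varepsilon)\log(2/\delta)\le C$. For $\varepsilon\le1$, its added
error is below the term $2\eta\sqrt{ab}/\varepsilon$ of \cite[Theorem 6]{AB}.

\section{Conclusion}

One private histogram of the central observations gives sub-Gaussian deviations
for the median and the mean, with no prior information on their location. The
only probabilistic input is a count of the observations on each side of a fixed
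interval. The proof of Theorem~\ref{thm:median} compares the output directly
with the population median, and it does not claim that the output is within
$O(1/n)$ of the empirical median. Nor do we claim that the product of
logarithms in \eqref{eq:main} is optimal.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:coin}}\label{pf:coin}

We have $e^{\varepsilon T}=\delta^{-2}$. If $T\le1$, then
$e^\varepsilon\delta>1$ and (A) always holds, so let $T>1$. If $c=0$, then
$p(1)-p(0)\le\delta e^\varepsilon$, which is (A). If $c\ge1$ and $c+1\ge T$,
then
\[
0\le p(c+1)-p(c)=1-p(c)\le\frac1{\delta e^{\varepsilon c}}
\le e^\varepsilon\delta,
\]
which is again (A). Otherwise $0<c<c+1<T$. The ratios $p(c+1)/p(c)$ and
$(1-p(c))/(1-p(c+1))$ are then at least one and have product $e^\varepsilon$,
which gives (B). \qed

\subsection{Proof of Theorem \ref{thm:privacy}}\label{pf:privacy}

Let $x,x'$ be neighbors, and let $y$ consist of $n-1$ coordinates that they
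share. Inserting one point into the sorted list $y$ raises each rank by zero or
one. So, for $x$ and for $x'$ alike, the kept points are
$y_{(d+1)},\dots,y_{(n-d-1)}$ and one further point. Hence at most two counts
$c_j$ differ, each by one, and at most two of the independent coins have
different biases.

The output is a fixed function of the coins. Pass from the coins of $x$ to
those of $x'$ by changing one bias at a time, starting with the changes of type
(A) in Lemma~\ref{lem:coin}. By conditioning on the other coins, a change of
type (A) alters the probability of any event by at most $e^\varepsilon\delta$,
and a change of type (B) alters it by a factor of at most $e^\varepsilon$.
Therefore
\[
\PP[\tilde\theta(x)\in B]\le
e^{2\varepsilon}\,\PP[\tilde\theta(x')\in B]+2e^\varepsilon\delta .
\]
Only nonempty bins need a coin, so one sort and one scan compute the output.
\qed

\subsection{Proof of Theorem \ref{thm:accuracy}}\label{pf:accuracy}

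Since $M+1\le2\gamma vn/T+2$, we have $k\le\gamma vn+T$. By \eqref{eq:tails},
the number $S$ of observations above $\theta+\Delta$ thus satisfies
$\E S\le n/2-k-nv$. In particular $k\le n/2$. Hoeffding's inequality gives
\[
\PP[S>d]\le\PP[S\ge n/2-k]\le e^{-2nv^2}=\tau .
\]
The same bound holds for the number of observations below $\theta-\Delta$. So,
with probability at least $1-2\tau$, all kept points lie in
$J=[\theta-\Delta,\theta+\Delta]$.

Suppose that they do. The interval $J$ has length $Mh$, so it meets $M+1$ bins,
and there are $n-2d\ge2k=(M+1)T$ kept points. Some bin therefore holds at least
$T$ of them and is marked with certainty, so the output is not $\perp$. Every
marked bin contains a kept point, so its midpoint is within $h/2=\Delta/M$ of
$J$. \qed

\subsection{Proof of Theorem \ref{thm:median}}\label{pf:median}

Let $\lambda=\log(1/\tau)>\log2$ and $\gamma=1/(4\lambda)$, and take $v$ and
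$M$ as in Theorem~\ref{thm:accuracy}. Let $\tilde m$ be the mechanism with
\[
\Delta=\frac{w+T/n}{L},\qquad\text{where } w=(1+\gamma)v .
\]
We have
\[
2nw^2=\lambda+\frac12+\frac1{16\lambda}\le\lambda+0.6\le\log(1.9/\tau).
\]
The condition on $n$ makes $w$ and $T/n$ each at most $rL/2$. Thus
$\Delta\le r$, and Assumption~\ref{ass} with $t=\Delta$ is exactly
\eqref{eq:tails} with $\theta=m$. Now $M\ge1$ and $v/M\le T/(2\gamma n)$, so
Theorem~\ref{thm:accuracy} gives, with probability at least $1-2\tau$,
\[
L|\tilde m-m|\le w+\frac wM+\frac{2T}n
\le w+\left(2\lambda+\frac52\right)\frac Tn
\le w+\frac{2T\log(4/\tau)}{n}.
\]
This proves \eqref{eq:main}. Privacy and running time are given by
Theorem~\ref{thm:privacy}. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

Replacing one observation changes at most one block mean, so privacy and
running time follow from Theorem~\ref{thm:privacy}. We apply
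Theorem~\ref{thm:accuracy} to the block means $\bar X_1,\dots,\bar X_K$, with
$K$ in place of $n$ and $\theta=\mu$. Here $v=\sqrt{\log(1/\tau)/(2K)}<1/8$.

In the first case, choose $\gamma$ so that $(1+\gamma)v=1/8$, and let
$\Delta=\sigma\sqrt{8/N}$. The right side of \eqref{eq:tails} is at least
$1/8$, and the left side is at most $1/8$ by Chebyshev's inequality. The error
is then at most $2\Delta$.

In the second case we use the Berry--Esseen inequality for i.i.d.\ summands,
which holds with constant $1/2$ \cite{KS}. With $\Phi$ the standard normal
distribution function, it states that
\[
\sup_{t\in\R}\left|\PP\bigl[\sqrt N(\bar X_1-\mu)/\sigma\le t\bigr]
-\Phi(t)\right|\le\beta,\qquad\beta=\frac{\rho^3}{2\sigma^3\sqrt N}.
\]
Put $s=\beta+T/K$, so that $s\le1/(2\sqrt{10})+1/8<0.3$. On the rectangle
$0\le v\le1/8$, $0\le s\le0.3$,
\begin{equation}\label{eq:Phi}
\Phi(3v+4s)\ge\frac12+\frac98v+s .
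\end{equation}
Indeed, the difference of the two sides is concave there, and it is nonnegative
at the four corners because $\Phi(0)=1/2$, $\Phi(0.375)>0.646$,
$\Phi(1.2)>0.884$ and $\Phi(1.575)>0.942$.

Take $\gamma=1/8$ and $\Delta=(3v+4s)\sigma/\sqrt N$. Each probability in
\eqref{eq:tails} is at most $1-\Phi(3v+4s)+\beta$, which by \eqref{eq:Phi} is
at most $1/2-9v/8-T/K$, as required. Since $M\ge1$ and $v/M\le4T/K$,
\[
\Delta+\frac\Delta M\le\frac\sigma{\sqrt N}\left(3v+\frac{12T}K+8s\right)
=\frac\sigma{\sqrt N}\left(3v+8\beta+\frac{20T}K\right).
\]
Substituting $N=n/K$ gives the stated bound. \qed

\subsection{Proof of Proposition \ref{prop:general}}

For $j\in\Z$, let $I_j=[2\eta(j-1),2\eta(j+1))$ and
$c_j(x)=\min\{\dist(x,y):\hat\theta(y)\notin I_j\}$, with
$\min\emptyset=\infty$ and $p(\infty)=1$. Mark each $I_j$ independently with
probability $p(c_j(x))$. Return the midpoint of the leftmost marked interval,
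or $\perp$ if there is none.

Each $c_j$ is the distance to a fixed set, so it is either identically infinite
or changes by at most one between neighbors. Also, $c_j(x)>0$ exactly for the
two indices with $\hat\theta(x)\in I_j$. Between neighbors, therefore, at most
four biases differ. For at most two of them are both counts positive, and the
others are of type (A). The argument of Section~\ref{pf:privacy} now gives
$(2\varepsilon,4e^\varepsilon\delta)$-differential privacy.

Some $I_j$ contains $[\hat\theta(x)-\eta,\hat\theta(x)+\eta]$, and for this
index $c_j(x)\ge\hat A_\eta(x)$. If $\hat A_\eta(x)\ge T$, this interval is
surely marked. Every marked interval contains $\hat\theta(x)$, so its midpoint
is within $2\eta$ of $\hat\theta(x)$. \qed

\end{document}
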